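# Sharp Rates for Derivative-Free Optimization by State-Dependent Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the convergence rate of the derivative-free diffusion of Engquist, Ren and Yang, whose coefficient is $(f-f_{\min})^\beta+\varepsilon_0t^{-\alpha}$. For $\beta>\max(1,d/2)$ and every $\alpha>0$, we prove matching upper and lower bounds. The rate of convergence in probability increases with $\alpha$ up to $\alpha_c=\beta/(\beta-1)$, and from there on equals that of the unregularized process. We then remove the assumption that $f_{\min}$ is known. For a Morse objective in dimension $d\ge2$, replacing $f_{\min}$ by the smallest value seen so far leaves the asymptotics unchanged if $\alpha<\alpha_c$ and destroys convergence if $\alpha>\alpha_c$.

**Key words.** derivative-free optimization, state-dependent diffusion, degenerate Fokker–Planck equation, running minimum

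**AMS subject classifications.** 90C26, 60J60, 35K65

## 1. Introduction

Diffusions with vanishing noise are a classical tool for global optimization [8, 9]. In simulated annealing the noise depends on time alone and must be reduced logarithmically slowly. Engquist, Ren and Yang [5] showed that an algebraic schedule is possible, even without the gradient, if the noise also depends on the current objective value. We find the exact rate of their method and extend the theory to two settings that they left open.

Let $f$ be a function on the torus $\Omega=\mathbb R^d/\mathbb Z^d$ with a unique, nondegenerate global minimizer $x_*$, and let $f_{\min}=f(x_*)$. The method takes centered Gaussian steps whose variance grows with $f$. As in [5], we study its continuous limit
$$
dX_t=\sqrt{2D(X_t,t)}\,dW_t,\qquad D(x,t)=(f(x)-f_{\min})^\beta+\varepsilon(t),\qquad \varepsilon(t)=\varepsilon_0t^{-\alpha}, \tag{1.1}
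$$
for $t\ge1$. The setting of [5] reduces to this one by shifting time and rescaling space.

The main theorem of [5] requires $\alpha\le1/2$. It gives $\mathbb P(|X_t-x_*|>\delta)\lesssim t^{-\kappa}$ with $\kappa$ at most $\frac25(1-\frac d{2\beta})$. For $\beta>\max(1,d/2)$ and every $\alpha>0$, we will show that
$$
\mathbb P(|X_t-x_*|>\delta)\asymp \delta^{d-2\beta}\,t^{-\kappa_*},\qquad \kappa_*=\Big(1-\frac d{2\beta}\Big)\min\Big(\alpha,\frac{\beta}{\beta-1}\Big). \tag{1.2}
$$
We also find the optimal exponent in the weighted $L^2$ estimate of [5]; see Theorem 2.1 and Corollary 2.2. The two open settings are $\varepsilon=0$ and unknown $f_{\min}$. They are treated in Theorems 3.1 and 3.2.

Several other works are close to ours. The same authors prove exponential mixing for adaptive-variance dynamics at a fixed temperature [6]. Benaïm and Miclo [1] assume $f_{\min}$ known and study the coefficient $f-f_{\min}$ together with a gradient drift. Their driftless case is (1.1) with $\beta=1$ and $\varepsilon=0$. The running minimum is used to tune gradient-based diffusions in [4, 7]. For the derivative-free method it was proposed and tested numerically in [5], where convergence of the estimated minimum value is proved only with additional uniform samples.

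Three of our ideas have earlier sources. Tracking a moving equilibrium through its spectral gap is the method of [9, 5]. The exponent for $\varepsilon=0$ is suggested by the model $|x|^{2\beta}\Delta$ on $\mathbb R^d$, where $|X_t|^{1-\beta}$ is a multiple of a Bessel process [11, Ch. XI]. Lemma 3.5 is inspired by the $L^q$ perturbation argument of [2].

Section 2 contains the sharp rates for (1.1), and Section 3 the two extensions. Section 4 compares the exponents with those of [5], and Section 5 concludes. The classical estimates that we use are stated in Appendix A.

## 2. Sharp Asymptotics via the Fokker–Planck Equation

Throughout the paper, $|x-y|$ is the distance on $\Omega$ and $f$ satisfies the following conditions, which are implied by those of [5].

- **A1** $f\in C^2(\Omega)$, and $f$ attains its minimum $f_{\min}$ at $x_*$.
- **A2** For some $b>0$, $f(x)-f_{\min}\ge b|x-x_*|^2$ on $\Omega$.

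We normalize $x_*=0$ and $f_{\min}=0$, and write $p=2\beta$ and $\phi=f^\beta$. Taylor's formula gives $f\asymp|x|^2$, $|\nabla f|^2\lesssim f$ and $\phi\asymp|x|^p$. If $\beta>1$, then $\phi\in C^2$ and $|\Delta\phi|\le C_0|x|^{p-2}$. Implicit constants may depend on $f,d,\alpha,\beta,\varepsilon_0$ and the initial law, but never on $t$, $x$ or $\delta$.

In this section $\varepsilon_0>0$ and $X_1$ has a bounded density. The latter is no restriction, since the density is bounded at every later time. The density $u$ of $X_t$ solves $\partial_tu=\Delta(Du)$. Equivalently, $w=Du$ solves
$$
\partial_tw=D\Delta w+\frac{\varepsilon'}{D}\,w,\qquad -\frac\alpha t\le\frac{\varepsilon'}D\le0. \tag{2.1}
$$
The coefficients are Lipschitz, so $w$ is a classical solution for $t>1$. Define the instantaneous equilibrium and the error by
$$
\bar u=\frac1{ZD},\qquad Z=\int_\Omega\frac{dx}{D},\qquad \mathcal E(t)=\|u-\bar u\|_{L^2(\mu)},\quad d\mu=D\,dx.
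$$
This is the quantity estimated in [5, Theorem 2.2]. For $\beta>1$ we introduce a length scale $R$ and a time scale $\tau$:
$$
\alpha_c=\frac{\beta}{\beta-1},\qquad \bar\alpha=\min(\alpha,\alpha_c),\qquad R(t)=t^{-\bar\alpha/p},\qquad \tau(t)=R^{2-p}=t^{\bar\alpha/\alpha_c}\le t.
$$
Note that $\varepsilon\le\varepsilon_0R^p$, with equality when $\alpha\le\alpha_c$.

**Theorem 2.1.** *Let $\beta>\max(1,d/2)$ and $\alpha>0$. The following hold for all large $t$.*

*(i) The error satisfies*
$$
\sup_{t\le t'\le2t}\mathcal E(t')\asymp t^{-\gamma_*},\qquad \gamma_*=1-\Big(\frac12+\frac{d-4}{4\beta}\Big)\bar\alpha>0.
$$

*(ii) On $\Omega$,*
$$
u(x,t)\lesssim \frac{R(t)^{p-d}}{(|x|+R(t))^{p}}. \tag{2.2}
$$
*The reverse inequality holds for $|x|\ge R(t)$ if $d\ge2$, and on at least one of the arcs $\pm[R(t),1/2]$ if $d=1$.*

**Corollary 2.2.** *In the setting of Theorem 2.1, estimate (1.2) holds for large $t$, uniformly in $R(t)\le\delta\le1/4$.*

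*Remark 2.3.* The theorem of [5] also allows $\beta=d/2$, and $1/2<\beta\le1$ when $d=1$. In these cases Lemma 2.6 below gives, whenever $\alpha(1-1/\beta)<1$,
$$
\mathcal E(t)\lesssim t^{-\gamma'}\log^3t,\qquad \gamma'=1-\alpha\Big(1-\frac1\beta\Big)^++\frac\alpha2\Big(1-\frac d{2\beta}\Big).
$$
Since $\gamma'>1-\alpha$, that theorem is improved on its whole range of parameters (see Section 4). We do not claim sharpness in these cases.

### 2.1. Preliminaries for a Frozen Coefficient

We begin with the Poincaré inequality for fixed $\varepsilon$.

**Lemma 2.4.** *Let $p\ge d$ and $D=\phi+r^p$ with $0<r\le1$. Then $Z\gtrsim r^{d-p}$, and $Z\asymp r^{d-p}$ if $p>d$. If $g\in H^1(\Omega)$ and $\int g/D=0$, then, uniformly in $r$,*
$$
\int_\Omega\frac{g^2}{D}\lesssim\Theta\int_\Omega|\nabla g|^2,\qquad
\Theta=\begin{cases}r^{2-p},&p>\max(2,d),\\ r^{-(p-2)^+}\log^3(e/r),&\text{otherwise.}\end{cases}
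$$

*Proof.* The bounds on $Z$ follow from $D\asymp(|x|+r)^p$.

Let $Q_j$ be the cube of side $\ell_j=2^{-j}$ centered at $0$, for $0\le j\le J$, where $\ell_J\le r<2\ell_J$. Then $1/D\lesssim\sum_j\ell_j^{-p}\mathbf 1_{Q_j}$. Let $g_j$ be the Lebesgue average of $g$ over $Q_j$. The Poincaré inequality on a cube gives
$$
\int_{Q_j}(g-g_j)^2\lesssim\ell_j^2\|\nabla g\|_2^2,\qquad |g_j-g_{j+1}|\lesssim\ell_j^{1-d/2}\|\nabla g\|_2.
$$
Because $\int g/D=0$,
$$
\int\frac{g^2}D\le\int\frac{(g-g_J)^2}D\lesssim\|\nabla g\|_2^2\sum_{j=0}^J\ell_j^{d-p}\Big(\sum_{i=j}^J\ell_i^{1-d/2}\Big)^2.
$$
The inner sum is of order $r^{1-d/2}$ if $d\ge3$, of order $J-j+1$ if $d=2$, and of order $\ell_j^{1/2}$ if $d=1$. Summing over $j$ gives the claim. ∎

Let $G$ be the periodic Green function, defined by $-\Delta G=\delta_0-1$ and $\min G=1$. We will use the standard bounds
$$
G(x)\lesssim|x|^{1-d}\quad(d\ge1),\qquad G(x)\lesssim|x|^{2-d}\log(2+1/|x|)\quad(d\ge2). \tag{2.3}
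$$

**Lemma 2.5.** *If $p>\max(2,d)$, there is $V\in C^2(\Omega\setminus\{0\})$ with $0\le V\lesssim|x|^{2-p}$ and $\phi\,\Delta V\ge1$.*

*Proof.* Away from the origin, $\Delta G=1$ and $\Delta|x|^{2-p}=(p-2)(p-d)|x|^{-p}$ for $|x|<1/2$. Let $\chi\ge0$ be a smooth cutoff, supported in $\{|x|<1/2\}$ and equal to $1$ near $0$. For large $C$, the function $\chi|x|^{2-p}+CG$ has Laplacian $\gtrsim|x|^{-p}$. It is $\lesssim|x|^{2-p}$ by (2.3). A multiple of it has the required properties. ∎

### 2.2. Proofs of Theorem 2.1 and Corollary 2.2

Below the critical exponent, the upper bound on $\mathcal E$ follows from Lemma 2.4 and the energy identity of [5].

**Lemma 2.6.** *Let $\beta\ge d/2$ and $\alpha(1-1/\beta)<1$. With $r=\varepsilon(t)^{1/p}$, we have $\mathcal E(t)\lesssim\Theta\,r^{(p-d)/2}/t$ for large $t$.*

*Proof.* Let $v=u-\bar u$. Then $\int v=0$ and $\partial_tv=\Delta(Dv)-\partial_t\bar u$, where
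$$
\partial_t\bar u=\frac\alpha t\Big(\frac\varepsilon D-\int_\Omega\frac\varepsilon D\,\bar u\Big)\bar u. \tag{2.4}
$$
Thus $|\partial_t\bar u|\le\alpha\bar u/t$. Also $\|\bar u\|_{L^2(\mu)}=Z^{-1/2}$. Using $\varepsilon'\le0$ and Lemma 2.4 with $g=Dv$, we get
$$
\frac12(\mathcal E^2)'=\frac{\varepsilon'}2\int v^2-\int|\nabla(Dv)|^2-\int Dv\,\partial_t\bar u\le-\frac c\Theta\mathcal E^2+\frac{\alpha}{t\sqrt Z}\,\mathcal E.
$$
By Young's inequality, $(\mathcal E^2)'\le(-c\mathcal E^2+Cy)/\Theta$ with $y=\Theta^2r^{p-d}t^{-2}$. We have $|y'|\lesssim y/t$, and $\Theta=o(t)$ by hypothesis. Hence, from some time on, every sufficiently large multiple of $y$ is a supersolution. This gives $\mathcal E^2\lesssim y$. ∎

From now on $p>\max(2,d)$. The pointwise bounds rest on the uniform parabolicity of (2.1) at the scales $R=R(t)$ and $\tau=\tau(t)$.

**Lemma 2.7.** *Fix $0<\theta<1<K$, with $\theta=0$ also allowed if $\alpha<\alpha_c$. Let $t$ be large and let $A$ be a connected component of $\{\theta R\le|x|\le KR\}$. If $s_1,s_2\in[-\frac34,1]$ and $s_2-s_1\ge\frac14$, then*
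$$
\sup_Aw(\cdot,t+s_1\tau)\le C_{\theta,K}\inf_Aw(\cdot,t+s_2\tau).
$$

*Proof.* For $-\frac78<s<2$ we have $t+s\tau\in[t/8,3t]$. The function $\tilde w(y,s)=w(Ry,t+s\tau)$ solves
$$
\partial_s\tilde w=R^{-p}D\,\Delta\tilde w+(\tau\varepsilon'/D)\,\tilde w.
$$
The last coefficient lies in $[-8\alpha,0]$. The coefficient $R^{-p}D\asymp|y|^p+\varepsilon R^{-p}$ is bounded above and below on a fixed neighborhood of $A/R$. Apply Theorem A.1. ∎

*Proof of Theorem 2.1(ii).* We proceed in three steps.

**Step 1: the upper bound near the minimizer.** We claim that for each $K>1$ and all large $t$,
$$
u\le C_KR^{-d}\quad\text{and}\quad w\le C_KR^{p-d}\qquad\text{on }\{|x|\le KR\}. \tag{2.5}
$$
Since $D\lesssim R^p$ on this ball, it suffices to bound $u$. Lemma 2.7 and $\int u=1$ give
$$
\sup_Aw(\cdot,t)\lesssim|A|^{-1}\int_Aw(\cdot,t+\tau)\lesssim R^{p-d},
$$
so $u\lesssim R^{-d}$ on $A$. If $\alpha<\alpha_c$, we take $\theta=0$ and the claim follows.

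If $\alpha\ge\alpha_c$, then $R^{p-2}=1/t$. Fix $\theta\in(0,1)$ with $C_0\theta^{p-2}\le d/(p-2)$, and write the equation as
$$
\partial_tu=D\Delta u+2\nabla\phi\cdot\nabla u+(\Delta\phi)u.
$$
The maximum principle on $\Omega$ gives $u\le e^{Ct}\|u(\cdot,1)\|_\infty$. Now fix a large $t_1$ and consider the region $\{t\ge t_1,\ |x|\le\theta R(t)\}$. There $\Delta\phi\le\frac{d}{(p-2)t}$, so $MR^{-d}=Mt^{d/(p-2)}$ is a supersolution. For large $M$ it dominates $u$ at $t=t_1$. By the bound on $A$, it also dominates $u$ on the lateral boundary. The comparison principle proves (2.5).

**Step 2: the upper bound everywhere.** Fix $(x,t)$. Let $dY_s=\sqrt{2D(Y_s,t-s)}\,dW_s$ with $Y_0=x$, and set
$$
\sigma=\min\big(\tau/2,\ \inf\{s:|Y_s|\le KR\}\big).
$$
Itô's formula and Lemma 2.5 give $\mathbb E\sigma\le\sup_{|y|\ge KR}V\lesssim K^{2-p}\tau$. Therefore
$$
\mathbb P(\sigma=\tau/2)\le C_1K^{2-p}, \tag{2.6}
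$$
with $C_1$ independent of $K$. Since $\sigma\le t/2$, the Feynman–Kac formula for (2.1) yields
$$
2^{-\alpha}\,\mathbb E\,w(Y_\sigma,t-\sigma)\le w(x,t)\le\mathbb E\,w(Y_\sigma,t-\sigma). \tag{2.7}
$$

Put $M(t)=R(t)^{d-p}\sup_\Omega w(\cdot,t)$. On $\{\sigma<\tau/2\}$ we have $|Y_\sigma|\le KR(t-\sigma)$, so (2.5) applies there. Thus, for large $t$,
$$
M(t)\le2^{\bar\alpha}C_K+2^{\bar\alpha}C_1K^{2-p}M(t-\tau/2).
$$
Choose $K$ so that the last coefficient is at most $1/2$. Since $M$ is bounded on bounded intervals, it is then bounded on $[1,\infty)$. Hence $u\lesssim R^{p-d}|x|^{-p}$, which together with (2.5) proves (2.2).

**Step 3: the lower bound.** Apply (2.2) at time $t-\frac34\tau\ge t/4$. It shows that the mass outside $\{\theta R\le|x|\le KR\}$ is $\lesssim\theta^d+K^{d-p}$. Choose $\theta$ and $K$ so that this mass is at most $1/2$ and the right side of (2.6) is at most $1/4$.

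Some component $A$ then carries mass at least $1/4$, so $\sup_Aw(\cdot,t-\frac34\tau)\gtrsim R^{p-d}$. By Lemma 2.7,
$$
w\gtrsim R^{p-d}\qquad\text{on }A\times[t-\tau/2,t].
$$
By (2.7), it follows that $w(x,t)\gtrsim R^{p-d}\,\mathbb P(Y_\sigma\in A)$.

If $d\ge2$, then $A$ is the whole annulus, and this probability is at least $3/4$ for all $|x|\ge R$. If $d=1$, suppose for definiteness that $A=[\theta R,KR]$. For $x\in[KR,1/2]$, the stopped process $Y$ is a martingale in $[KR,1-KR]$. It therefore ends at $1-KR$ with probability at most $1/2$, and $\mathbb P(Y_\sigma\in A)\ge1/4$. Dividing by $D$, which is $\lesssim|x|^p$ for $|x|\ge R$, finishes the proof. ∎

*Proof of Corollary 2.2.* Integrate the bounds of part (ii) over $\{|x|>\delta\}$. The result is comparable to $(R/\delta)^{p-d}$, and $R^{p-d}=t^{-\kappa_*}$. ∎

*Proof of Theorem 2.1(i).* Observe that $t^{-\gamma_*}=R^{(p-d)/2}\tau/t$. For $\alpha<\alpha_c$, the upper bound is Lemma 2.6. For $\alpha\ge\alpha_c$, we have $\tau=t$, and Step 2 gives
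$$
\mathcal E^2=\int Du^2-Z^{-1}\le\sup w\lesssim R^{p-d}.
$$

For the lower bound, first let $\alpha>\alpha_c$ and put $F=\{|x|>R\}$. Corollary 2.2 gives $\int_Fu\gtrsim1$. On the other hand, $\int_F\bar u\lesssim R^{d-p}/Z\to0$, because $\varepsilon=o(R^p)$. Hence
$$
1\lesssim\int_Fv\le\mathcal E\Big(\int_FD^{-1}\Big)^{1/2}\lesssim\mathcal E\,R^{(d-p)/2}.
$$

Now let $\alpha\le\alpha_c$. We work on the interval $[t,t+\tau]$, where $\varepsilon\asymp R^p$ with $R=R(t)$. Take a smooth $g:\Omega\to[0,1]$ that vanishes for $|x|\le KR$, equals $1$ for $|x|\ge2KR$, and satisfies $|\Delta g|\lesssim R^{-2}$.

In (2.4) we have $\int(\varepsilon/D)\bar u\gtrsim1$, whereas $\varepsilon/D\lesssim K^{-p}$ on the support of $g$. Fix $K$ large. Since $\int g\bar u\gtrsim1$, the quantity $\int g\bar u$ decreases by at least $c\tau/t$ over the interval. Meanwhile,
$$
\Big|\Big(\int gu\Big)'\Big|=\Big|\int vD\Delta g\Big|\lesssim\tau^{-1}\|v\|_{L^1},\qquad\Big|\int gv\Big|\le\|v\|_{L^1}.
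$$
As $\bar u=u-v$, these inequalities imply $\tau/t\lesssim\sup_{[t,t+\tau]}\|v\|_{L^1}$. Finally, $\|v\|_{L^1}\le Z^{1/2}\mathcal E\lesssim R^{(d-p)/2}\mathcal E$. ∎

## 3. Generalizations

We continue to assume $\beta>\max(1,d/2)$.

### 3.1. Removing the Regularization

**Theorem 3.1.** *Let $\varepsilon\equiv0$ in (1.1), and let $X_1$ have a bounded density. Then Theorem 2.1(ii), for almost every $x$, and Corollary 2.2 hold with $\bar\alpha=\alpha_c$. In particular, for large $t$,*
$$
\mathbb P(|X_t-x_*|>\delta)\asymp\delta^{d-2\beta}\,t^{-\frac{2\beta-d}{2\beta-2}},\qquad t^{-\frac1{2\beta-2}}\le\delta\le\tfrac14.
$$

*Proof.* Consider (1.1) with $\alpha=\alpha_c$ and $0<\varepsilon_0\le1$. In this case the constants in Lemma 2.7 and Steps 1–3 involve $\varepsilon$ only through the inequalities $0\le\varepsilon\le R^p$ and $-\alpha/t\le\varepsilon'/D\le0$. The bounds of Theorem 2.1(ii), and the time from which they hold, are therefore uniform in $\varepsilon_0$.

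The function $\sqrt\phi$ is Lipschitz, and $|\sqrt{\phi+\varepsilon}-\sqrt\phi|\le\sqrt{\varepsilon_0}$. By Gronwall's lemma, for fixed $t$, the solution $X_t$ converges in $L^2$ to the unregularized solution as $\varepsilon_0\to0$. The density bounds pass to the weak limit. For $d=1$, take a subsequence along which the arc is the same. ∎

### 3.2. Unknown Optimal Value

We now replace $f_{\min}$ by the running minimum:
$$
dX_t=\sqrt{2\widehat D_t}\,dW_t,\qquad\widehat D_t=(f(X_t)-m_t)^\beta+\varepsilon(t),\qquad m_t=\min_{1\le s\le t}f(X_s), \tag{3.1}
$$
with $\varepsilon_0>0$. This is the continuous version of the scheme in [5, Section 3.1], with no extra sampling. On bounded time intervals the coefficient is a Lipschitz functional of the path, so there is a unique strong solution. Adding a constant to $f$ does not change (3.1). We may therefore keep $f_{\min}=0$ and the notation $D,\bar u,R,\tau$ of Section 2.

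**Theorem 3.2.** *Let $X$ solve (3.1).*

*(i) Assume one of the following:*

- *$\alpha<1$;*
- *$\alpha<\alpha_c$, $d\ge2$, and $f$ is Morse (all its critical points are nondegenerate).*

*Then there is $c>0$ such that, for every initial law and uniformly in $0<\delta\le1/4$,*
$$
\mathbb P(|X_t-x_*|>\delta)=\big(1+O(t^{-c})\big)\int_{|x-x_*|>\delta}\bar u(x,t)\,dx. \tag{3.2}
$$
*In particular, (1.2) holds for large $t$ and $R(t)\le\delta\le1/4$.*

*(ii) Let $X_1=x\ne x_*$. If $\alpha>\alpha_c$, then $\inf_t|X_t-x_*|>0$ with positive probability. The same is true if $\alpha>1$ and $f$ is constant near $x$.*

Thus $\alpha_c$ is the convergence threshold for Morse functions in $d\ge2$, and $1$ is the threshold for the whole class **A1**–**A2**.

The difficulty in part (i) is that the particle slows down whenever $f(X_t)$ approaches $m_t$, which is exactly where it must go to improve the record. We first bound the time spent there.

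Fix $1\le s\le T$. For events $B_t$, write
$$
I[B_t]=\mathbb E\Big[\int_s^T\mathbf 1_{B_t}\widehat D_t\,dt\,\Big|\,\mathcal F_s\Big].
$$
Let $0<a<a'\le\infty$. The times at which $a<m_t\le a'$ form an interval between two stopping times, and $f(X_t)\ge a$ on its closure. If $\Psi$ is $C^2$ near $\{f\ge a\}$, Itô's formula therefore gives
$$
\mathbb E\Big[\int_s^T\mathbf 1_{\{a<m_t\le a'\}}\Delta\Psi(X_t)\,\widehat D_t\,dt\,\Big|\,\mathcal F_s\Big]\le\operatorname*{osc}_{\{f\ge a\}}\Psi. \tag{3.3}
$$

**Lemma 3.3.** *For every open set $A\subset\Omega$ and every $a>0$,*
$$
I[m_t>a,\ X_t\in A]\le\|G*\mathbf 1_A\|_\infty+|A|\sup_{\{f\ge a\}}G.
$$

*Proof.* Let $g$ be smooth with $0\le g\le\mathbf 1_A$. The function $\Psi=(\int g)\,G-G*g$ satisfies $\Delta\Psi=g$ away from $0$. Its oscillation on $\{f\ge a\}$ is at most the stated bound. Apply (3.3) and let $g\uparrow\mathbf 1_A$. ∎

If $A$ is a ball of radius $\ell$, then (2.3) gives $\|G*\mathbf 1_A\|_\infty\lesssim\ell$. For $d\ge2$ it also gives $\|G*\mathbf 1_A\|_\infty\lesssim\ell^2\log(2+1/\ell)$.

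**Lemma 3.4.** *Under the hypotheses of Theorem 3.2(i), there is $\zeta>0$ such that, for large $T$,*
$$
\mathbb P\big(m_{T/2}>T^{-2\zeta}R(T)^2\big)\le\exp(-T^\zeta).
$$

*Proof.* Put $R=R(T)$, $\rho=T^{-\zeta}R$ and $y_t=f(X_t)-m_t$. Let $h$ range over $R^2,2R^2,4R^2,\dots$, up to the first value above $\max f$. For $t\le T$ we have $\widehat D_t\ge y_t^\beta+\varepsilon_0R^{2\beta}$, and so $1\lesssim\widehat D_t\sum_hh^{-\beta}\mathbf 1_{\{y_t\le h\}}$. Consequently,
$$
\mathbb E\Big[\int_s^T\mathbf 1_{\{m_t>\rho^2\}}dt\,\Big|\,\mathcal F_s\Big]\lesssim\sum_hh^{-\beta}I_h,\qquad I_h=I[m_t>\rho^2,\ y_t\le h]. \tag{3.4}
$$

**The case $\alpha<1$.** If $m_t\le h$ and $y_t\le h$, then $|X_t|\lesssim\sqrt h$. By Lemma 3.3, these times contribute $\lesssim\sqrt h+h^{d/2}\rho^{1-d}$ to $I_h$.

If $m_t>h\ge y_t$, then $f(X_t)<2m_t$. For dyadic $\ell\lesssim1$, such times with $\ell^2/4<m_t\le\ell^2$ have $|X_t|\lesssim\ell$. By the same lemma they contribute $\lesssim\ell$. Summing over $\ell$ gives $I_h\lesssim1+h^{d/2}\rho^{1-d}$. Since $\beta>d/2$, the sum in (3.4) is
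$$
\lesssim R^{-p}(1+R^d\rho^{1-d})\lesssim T^{\alpha+d\zeta}.
$$

**The Morse case.** Let $\mathcal V$ be the finite set of critical values, and let $\lambda(x)$ be the distance to the critical points. Then $|\nabla f|\asymp\lambda$, and hence
$$
|\nabla f|^2\ge c_1\operatorname{dist}(f,\mathcal V).
$$
Let $\Lambda$ be a large constant depending only on $f$. We split $I_h$ into three parts.

*(a) Times with $m_t\le\Lambda h$.* Here $|X_t|\lesssim\sqrt h$. Lemma 3.3 bounds the contribution by $C(h+h^{d/2}\rho^{2-d})\log T$.

*(b) Times with $m_t>\Lambda h$ and $|m_t-\omega|\le\Lambda h$ for some $\omega\in\mathcal V$.* Here $\omega>0$ and $m_t>\omega/2$, and $X_t$ lies in $A=\{|f-\omega|<(\Lambda+2)h\}$. Since $G\ge1$, Lemma 3.3 bounds the contribution by $C\|G*\mathbf 1_A\|_\infty$. We claim that every ball $B$ of radius $r$ satisfies
$$
|A\cap B|\lesssim h\,r^{d-2}\log T. \tag{3.5}
$$
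The part of $B$ where $\lambda\le\sqrt h$ has volume $\lesssim\min(r,\sqrt h)^d\le hr^{d-2}$. The rest is covered by $O(\log T)$ sets of the form $B\cap\{\ell\le\lambda\le2\ell\}$. Each of these is covered by $O(1)$ cubes of side $c\min(r,\ell)$, on each of which one partial derivative of $f$ has modulus $\gtrsim\ell$. Integrating in that direction first shows that $A$ meets such a cube in volume
$$
\lesssim\min(r,\ell)^{d-1}h/\ell\le hr^{d-2}.
$$
This proves (3.5).

To estimate $G*\mathbf 1_A(x)$, split $\Omega$ into the ball of radius $\sqrt h$ about $x$ and $O(\log T)$ dyadic annuli. By (2.3) and (3.5), $\|G*\mathbf 1_A\|_\infty\lesssim h\log^3T$.

*(c) Times with $\operatorname{dist}(m_t,\mathcal V)>\Lambda h$.* Here $kh<m_t\le(k+1)h$ for an integer $k\ge1$ with $\delta_k:=\operatorname{dist}(kh,\mathcal V)\ge(\Lambda-1)h$. Put $z=((k+3)h-f)^+$ and $\Psi=z^3\in C^2(\Omega)$. On $\{f\ge kh\}$ we have $0\le z\le3h$, so for large $\Lambda$,
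$$
\Delta\Psi=6z|\nabla f|^2-3z^2\Delta f\ge z\big(6c_1(\delta_k-3h)-9h\|\Delta f\|_\infty\big)\ge c_1\delta_kz.
$$
If $y_t\le h$, then $z(X_t)\ge h$. By (3.3), the index $k$ contributes at most $27h^2/(c_1\delta_k)$. Because $\mathcal V$ is finite, the sum over $k$ is $\lesssim h\log T$.

Together these bounds give $I_h\lesssim(h+h^{d/2}\rho^{2-d})\log^3T$. The sum in (3.4) is therefore
$$
\lesssim R^{2-p}\,T^{(d-2)\zeta}\log^3T\lesssim T^{\alpha/\alpha_c+d\zeta}.
$$

**Conclusion.** In either case we can fix $\zeta$ so small that, for large $T$, the left side of (3.4) is at most $T^{1-2\zeta}$ for all $s$. By monotonicity of $m$ and Markov's inequality,
$$
\mathbb P\big(m_{s+2T^{1-2\zeta}}>\rho^2\,\big|\,\mathcal F_s\big)\le\tfrac12\mathbf 1_{\{m_s>\rho^2\}},\qquad s\le T/2.
$$
This can be iterated at least $T^{2\zeta}/5$ times within $[1,T/2]$, which proves the lemma. ∎

The next lemma shows that a small relative error in the coefficient causes only a small relative error in the tail probability. This holds even if the error depends on the whole path.

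**Lemma 3.5.** *Let $\alpha<\alpha_c$ and $0<\zeta<1$, and let $dX_t=(2\widehat D_t)^{1/2}dW_t$ with $\widehat D$ progressively measurable. Suppose that, for all large $T$ and all $t\in[T-\tau(T)\log^3T,\,T]$, the variable $\xi_t=\widehat D_t/D(X_t,T)-1$ satisfies*
$$
|\xi_t|\le C,\qquad\mathbb P(|\xi_t|>T^{-\zeta})\le\exp(-T^\zeta).
$$
*Then (3.2) holds.*

*Proof.* Let $L=D(\cdot,T)\Delta$, $P_s=e^{sL}$, $\pi=\bar u(\cdot,T)\,dx$ and $\tau=\tau(T)$. All norms in this proof refer to $\pi$. The Markov semigroup $P_s$ is symmetric in $L^2(\pi)$, with Dirichlet form $Z^{-1}\int|\nabla g|^2dx$. By Lemma 2.4, its spectral gap is at least $c/\tau$.

Fix $q>1$ with $\alpha(1-1/q)\le\zeta/4$, and set
$$
n=2\alpha+1,\qquad s_0=T^{-4n},\qquad S=\tau\log^2T.
$$

We have $T^{-\alpha}\lesssim\bar u\lesssim T^\alpha$ and $1\lesssim Z\lesssim T^\alpha$. The Nash inequality on the torus therefore holds for $\pi$ with a constant polynomial in $T$. By Theorem A.2(ii), the norms $\|P_{s_0/3}\|_{1\to2}$ and $\|P_{s_0/3}\|_{2\to\infty}$ are bounded by a power of $T$. Write $P_{s_0+s}=P_{s_0/3}P_{s_0/3+s}P_{s_0/3}$ and apply the spectral theorem to the middle factor. This gives a constant $K$ such that
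$$
\|P_{s_0+s}g-\pi(g)\|_\infty+\|LP_{s_0+s}g\|_\infty\le T^Ke^{-cs/\tau}\|g\|_1,\qquad s\ge0. \tag{3.6}
$$

Define
$$
N(t)=\sup\big\{|\mathbb E\,P_{s_0}g(X_t)-\pi(g)|:\ g\in C(\Omega),\ \|g\|_q\le1\big\}.
$$
By (3.6), $N(t)\le T^K$. Let $[t-S,t]$ lie in the time interval of the hypothesis, and let $\|g\|_q\le1$. Itô's formula gives
$$
\mathbb E\,P_{s_0}g(X_t)=\mathbb E\,P_{s_0+S}g(X_{t-S})+\int_0^S\mathbb E\big[\xi_{t-s}\,LP_{s_0+s}g(X_{t-s})\big]ds.
$$
By (3.6), the first term on the right is $\pi(g)+O(T^{-\zeta})$. In the integral, (3.6) also shows that the events $\{|\xi_{t-s}|>T^{-\zeta}\}$ contribute $O(T^{-\zeta})$. So does the range $s\le T^{-K}$ outside these events.

For $s\ge T^{-K}$ we use positivity in the form $|LP_{s_0+s}g|\le P_{s_0}|LP_sg|$. The definition of $N$ and Theorem A.2(i) give
$$
\mathbb E\,P_{s_0}|LP_sg|(X_{t-s})\le(1+N(t-s))\,\|LP_sg\|_q\le\frac{C_q}s\,(1+N(t-s)).
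$$
Integration over $T^{-K}\le s\le S$ costs a factor $O(\log T)$. Hence, for large $T$,
$$
N(t)\le T^{-\zeta/2}\Big(1+\sup_{[t-S,t]}N\Big).
$$
Iterate this $j$ times, where $j$ is fixed and $j\zeta/2>K+\zeta$. This is permitted once $\log T\ge j$, and it yields $N(T)\le3T^{-\zeta/2}$.

Finally, let $\pi_\delta=\pi(|x|>\delta)$, so that $\pi_\delta\gtrsim T^{-\alpha}$. Choose $[0,1]$-valued functions $g_-\le\mathbf 1_{\{|x|>\delta\}}\le g_+$ with Lipschitz constant $T^n$ that agree with the indicator when $\big||x|-\delta\big|>T^{-n}$. Then
$$
\|P_{s_0}g_\pm-g_\pm\|_\infty\lesssim T^ns_0^{1/2}\lesssim\frac{\pi_\delta}T,\qquad|\pi(g_\pm)-\pi_\delta|\lesssim T^{\alpha-n}\lesssim\frac{\pi_\delta}T.
$$
Moreover, $\|g_\pm\|_q\lesssim\pi_\delta^{1/q}\lesssim T^{\zeta/4}\pi_\delta$. The bound on $N(T)$ now gives $\mathbb E\,g_\pm(X_T)=(1+O(T^{-\zeta/4}))\pi_\delta$, which proves (3.2). ∎

*Proof of Theorem 3.2(i).* Both hypotheses imply $\alpha<\alpha_c$. For large $T$, the time interval in Lemma 3.5 is thus contained in $[T/2,T]$. On that interval, $0\le\widehat D_t\le2^\alpha D(X_t,T)$ and
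$$
|\widehat D_t-D(X_t,T)|\le\beta\,m_t\,f(X_t)^{\beta-1}+\varepsilon(t)-\varepsilon(T).
$$
With $R=R(T)$, we have $R^2f^{\beta-1}\le f^\beta+R^{2\beta}\lesssim D(\cdot,T)$. Outside the exceptional event of Lemma 3.4, it follows that
$$
|\xi_t|\lesssim T^{-2\zeta}+T^{\alpha/\alpha_c-1}\log^3T.
$$
After decreasing $\zeta$, Lemma 3.5 applies and gives (3.2). Estimate (1.2) follows because $\bar u\asymp R^{p-d}(|x|+R)^{-p}$. ∎

*Proof of Theorem 3.2(ii).* The process $X$ is a Brownian motion run with the clock $2\int_1^t\widehat D_s\,ds$. A Brownian motion stays in a given ball about its starting point, for any given finite time, with positive probability.

Suppose that $f$ is constant on a ball about $x$. Then $\widehat D_t=\varepsilon(t)$ until $X$ leaves that ball. If $\alpha>1$, then $\int_1^\infty\varepsilon<\infty$, so with positive probability $X$ never leaves.

Now let $\alpha>\alpha_c$ and let $f$ be arbitrary. Put
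$$
h(t)=\varepsilon(t)^{1/\beta},\qquad y_t=f(X_t)-m_t,\qquad z_t=(h(t)-y_t)^+,\qquad U_t=m_t-\frac{z_t^3}{3h(t)^2}.
$$
The measure $dm_t$ is carried by the times at which $z_t=h(t)$. Its contributions to $dU_t$ therefore cancel. By Itô's formula, $U$ is the sum of a martingale and a drift with rate
$$
-h'\Big(\frac{z^2}{h^2}-\frac{2z^3}{3h^3}\Big)+\widehat D\Big(\frac{z^2}{h^2}\Delta f-\frac{2z}{h^2}|\nabla f|^2\Big).
$$
The first term is nonnegative. When $z>0$, we have $\widehat D\le2h^\beta$ and $|\nabla f|^2\lesssim f\le m+h$. The drift is therefore at least $-Ch^{\beta-1}(m+h)$. Since $m\ge U\ge m-h/3$ and $m+h$ is nonincreasing, for $t\ge t_1$ we get
$$
\mathbb E[m_t\,|\,\mathcal F_{t_1}]\ge m_{t_1}-\tfrac13h(t_1)-C\big(m_{t_1}+h(t_1)\big)\int_{t_1}^\infty h^{\beta-1}.
$$

The function $h^{\beta-1}\asymp t^{-\alpha/\alpha_c}$ is integrable. Choose $t_1$ so that $C\int_{t_1}^\infty h^{\beta-1}\le1/6$ and $h(t_1)\le f(x)/2$. The event $\{m_{t_1}\ge f(x)/2\}$ has positive probability, because the clock at time $t_1$ is bounded. On this event, $\mathbb E[m_t\,|\,\mathcal F_{t_1}]\ge f(x)/6$ for all $t\ge t_1$. By bounded convergence, $\lim_tm_t>0$ with positive probability. In that case $X$ stays a positive distance from $x_*$. ∎

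## 4. Revisiting the Rates in [5]

Theorem 2.2 of [5] gives $\mathcal E(t)\lesssim t^{-\gamma}$ with $\gamma=1-(\frac d{2\beta}+\frac32)\alpha$, provided that $\alpha\le\frac12$ and $\gamma>0$. Where both that theorem and Theorem 2.1 apply,
$$
\gamma_*-\gamma=\Big(1+\frac{d+4}{4\beta}\Big)\alpha>0.
$$
Most of this gain comes from Lemma 2.4, which replaces the spectral gap bound $\varepsilon^2$ by $\varepsilon^{1-1/\beta}$. The resulting relaxation time reaches $t$ at $\alpha=\alpha_c$. From there on the energy argument no longer applies, and the pointwise bounds take its place.

The probability exponent in [5] is $\kappa=\min(\gamma,(1-\frac d{2\beta})\alpha)$, which is largest at $\alpha=2/5$. The largest value of $\kappa_*$ exceeds this by the factor $\frac{5\beta}{2(\beta-1)}$. For the parameters $d=\beta=2$ used in the experiments of [5], the best exponent rises from $1/5$ to $1$.

For shrinking radii $\delta=t^{-\nu}$ with $0<\nu\le\bar\alpha/(2\beta)$, Corollary 2.2 gives the exact exponent $\kappa_*-(2\beta-d)\nu$. When $\alpha\le2/5$, estimate (2.11) of [5] states the exponent $\kappa_*-2\nu$. Our lower bound shows that this needs correction if $2\beta>d+2$. The proof there bounds $D$ below by $b\delta^2$ outside the ball, whereas the assumptions give $(b\delta^2)^\beta$.

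## 5. Concluding Remarks

The exponent $\alpha_c=\beta/(\beta-1)$ governs both versions of the method. When $f_{\min}$ is known, the rate saturates at $\alpha_c$ and the regularization may be dropped. When $f_{\min}$ is estimated along the path, exceeding $\alpha_c$ destroys convergence. For Morse objectives in $d\ge2$, taking $\alpha$ just below $\alpha_c$ gives an exponent arbitrarily close to the best one available in (1.1).

We have not treated the borderline schedules in Theorem 3.2, namely $\alpha=\alpha_c$ for Morse functions and $\alpha=1$ in general. Sharpness in the cases of Remark 2.3 also remains open. Like those of [5], our convergence results concern the continuous process on the torus, and not the iteration with a fixed step size.

## Appendix A. Harnack Inequality and Semigroup Estimates

The first result is the Krylov–Safonov inequality, in the form obtained by chaining cylinders.

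**Theorem A.1** ([10]). *Let $U\subset\mathbb R^d$ be open and connected, and let $A\subset U$ be compact. Let $J'$ be a compact subinterval of an open interval $J$, and let $\eta>0$. Suppose that $w\ge0$ is a classical solution of $\partial_sw=a\Delta w-cw$ in $U\times J$, where $\Lambda^{-1}\le a\le\Lambda$ and $0\le c\le\Lambda$. Then, for $s_1,s_2\in J'$ with $s_2-s_1\ge\eta$,*
$$
\sup_Aw(\cdot,s_1)\le C\inf_Aw(\cdot,s_2),
$$
*where $C$ depends only on $U,A,J,J',\eta$ and $\Lambda$.*

**Theorem A.2.** *Let $P_s=e^{sL}$ be a symmetric Markov semigroup on a probability space, with Dirichlet form $\mathcal Q$.*

*(i) For $1<q<\infty$, $\|LP_s\|_{q\to q}\le C_q/s$, where $C_q$ depends only on $q$.*

*(ii) If $\|g\|_2^{2+4/d}\le M(\mathcal Q(g)+\|g\|_2^2)\|g\|_1^{4/d}$ for all $g$ in the domain of $\mathcal Q$, then*
$$
\|P_s\|_{1\to2}=\|P_s\|_{2\to\infty}\le C_d(M/s)^{d/4},\qquad0<s\le1.
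$$

Part (i) follows by Cauchy's formula from Stein's theorem [12, Ch. III]. That theorem extends $P_s$ to an analytic contraction semigroup on $L^q$, in a sector depending only on $q$. Part (ii) is Nash's estimate; see [3, Section 2].
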